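# EFFICIENT AND EXACT SIMULATION FOR LOCAL LARGE DEVIATIONS OF SUMS OF HEAVY-TAILED INCREMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $S_n$ be a sum of $n$ iid rv's with mean zero, finite variance and a density or lattice mass function. Suppose that this function is bounded on $[0,\infty)$, has a right tail that is log-convex up to bounded factors, and satisfies an integrability condition of Pitman type. Regularly varying, lognormal and heavy Weibull tails qualify. For all large $n$ and every Borel set $A\subset[0,\infty)$, we construct an unbiased estimator of $P(S_n\in A)$ that never exceeds a fixed multiple of this probability. The same holds for the density of $S_n$ at every $s\ge0$. A replication has expected cost $O(n)$ when one-dimensional integrals and draws count as unit operations. As a consequence, the walk conditioned on $S_n\in A$, or on $S_n=s$, can be sampled exactly in linear expected time. Under additional or alternative conditions we also obtain vanishing relative error and treat infinite variance.

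## 1 INTRODUCTION

This paper concerns rare events for a random walk $S_n=X_1+\dots+X_n$ with centered, heavy-tailed iid increments. Blanchet and Liu (2006) gave a state-dependent importance sampler for $P(S_n>b)$. Their main theorem states that it is strongly efficient for $b\ge cn^{1/2+\varepsilon}$ when the increments have finite variance and a smooth regularly varying density with tail index $\alpha>2$; see also Blanchet and Liu (2008). The strongest published successor that we know is due to Murthy, Juneja and Blanchet (2014). For regularly varying tails with $\alpha>1$ and $b>n^{1/\min(\alpha,2)+\varepsilon}$, they obtain vanishing relative error at cost $O(n)$.

These results concern half-lines in the region where one increment produces the whole deviation. Closer to the mean, a Gaussian scenario competes with the large jump, and the changeover is different for densities and for tails (Berger, Birkner and Yuan 2023). For Weibull tails there is also a range in which the jump and the other increments share the deviation (Brosset et al. 2020). Moreover, tail estimators do not give local information, because subtracting two nearby tails destroys relative accuracy.

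We assume finite variance and conditions i) and ii) of Section 4, which follow from the hypotheses of Blanchet and Liu (2006). For all large $n$ we obtain an algorithm that:

1. Is strongly efficient for $P(S_n\in A)$ uniformly over **all Borel sets** $A\subset[0,\infty)$, and for the density of $S_n$ uniformly over **all points** $s\ge0$.
2. Covers lognormal laws and Weibull laws of every shape in $(0,1)$, including their transition ranges.
3. Has expected cost $O(n)$ in the model of Section 2, however rare the event is.
4. Yields **exact** draws from the zero-variance distribution, including the bridge to any $s\ge0$, at expected cost $O(n)$. This order is optimal, since the output has $n$ coordinates.

Taking $A=(b,\infty)$ extends the conclusion of Blanchet and Liu to every $b\ge0$. If the density can be approximated from below by step functions, we also get vanishing relative error at cost $O(n)$, uniformly in $A$. Finally, items 1, 3 and 4 extend, to the right of a natural centering, to bounded regularly varying densities with $0<\alpha<2$ and a left tail no heavier than the right one.

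The theorem of Murthy, Juneja and Blanchet is not wholly contained in ours. It needs no density, it allows $\alpha=2$ with infinite variance, and its relative error vanishes for infinite variance too. Our constants depend on the increment law and are not optimized.

Among related algorithms, Chen et al. (2019) treat regularly varying path events on the scale $n$. Li and Shi (2014) approximate the distribution function of general integer-valued sums, at a cost cubic in $n$. Devroye (2012) samples finite-variance lattice bridges in linear time when the endpoint is typical. We know of no published algorithm with the uniformity in items 1 and 4.

Several ingredients are borrowed. Solving for the largest increment is the device of Asmussen and Kroese (2006), applied to densities by Laub, Salomone and Botev (2019). Splitting on the maximum and tilting the truncated increments is the approach of Murthy, Juneja and Blanchet. Our integrability condition, and the concavity bound behind it, adapt the subexponentiality criterion of Pitman (1980). Proposition 1 combines the Bernoulli part method (McDonald 1979) with the idea of postponing simple variables until after acceptance (Arratia and DeSalvo 2016, Sportiello 2021).

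The construction has three steps. First, concavity lets us bound all increments above $\sqrt n$ as if they were a single jump. Second, we partition according to the sum of the other increments and use a different tilt in each cell. Third, convexity shows that the resulting bounds add up to at most a constant times the density of $S_n$. We never need to decide which scenario dominates, and we use no asymptotic formula for $S_n$.

Section 2 sets out the efficiency notions, and Section 3 describes the zero-variance distribution. Section 4 contains the assumptions and local estimates. The algorithm and main theorem are in Section 5, and the two extensions are in Section 6.

## 2 ON WEIGHTED SAMPLERS AND THEIR EFFICIENCY

Let $\mu$ be a measure on $\mathbb R^n$ with total mass $\pi$. A *sampler for $\mu$ with bound $V$* is a random pair $(x,W)$ such that $0\le W\le V$ and

$$E[W\phi(x)]=\int\phi\,d\mu \tag{1}$$

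for all symmetric measurable $\phi\ge0$. If $\mu$ is permutation invariant, shuffling the coordinates of $x$ extends (1) to all $\phi\ge 0$.

We then have $EW=\pi$ and $EW^2\le V\pi$. Accepting the shuffled $x$ with probability $W/V$ succeeds with probability $\pi/V$, and the accepted point has law $\mu/\pi$. Thus a computable bound $V\le C\pi$ gives both *strong efficiency* (a bounded coefficient of variation) and exact sampling in at most $C$ expected trials.

Samplers can be added. Suppose that $\mu=\sum_i\mu_i$ and that $\mu_i$ has a sampler with bound $V_i$. Put $V=\sum_iV_i$, select $i$ with probability $V_i/V$, and multiply the resulting weight by $V/V_i$. This is a sampler for $\mu$ with bound $V$.

We charge one unit for an arithmetic operation or a function evaluation. We also charge one unit for integrating, or drawing from, an explicit function of one variable on an interval, or on the intersection of an interval with the target set $A$. The algorithm of Blanchet and Liu (2006) uses such an integral and such a draw at each importance sampling step.

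## 3 ON THE ZERO-VARIANCE DISTRIBUTION FOR $P(S_n\in A)$

Let $f$ be the density of an increment $X$. The symbol $dx$ denotes Lebesgue measure or, if $X$ lives on a translate of $\mathbb Z$, counting measure on the translate carrying the variable in question. Define

$$\mu_s(dx)=f(x_1)\cdots f(x_n)\,dx_2\cdots dx_n,\qquad x_1=s-x_2-\dots-x_n .$$

This measure is permutation invariant. Its mass $f_n(s)$ is the density of $S_n$, and $\mu_s/f_n(s)$ is the law of the increments given $S_n=s$. We write $\mu_s^g$ when $f$ is replaced by $g$.

A *target* is a nonzero measure $\nu$ that is either $I(s\in A)\,ds$ or a unit mass at a point $s$. The quantity to be estimated is

$$\pi=\int f_n(s)\,\nu(ds),$$

which equals $P(S_n\in A)$ or $f_n(s)$. The zero-variance distribution is $\pi^{-1}\int\mu_s\,\nu(ds)$. It therefore suffices to build samplers for the measures $\mu_s$, with a bound that is explicit in $s$.

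We use the following construction repeatedly. Let $B\subset\mathbb R^n$ be symmetric. Let $q$ be a density that is positive at every coordinate of each $x\in B$ with $\prod_i f(x_i)>0$. Draw $x_2,\dots,x_n$ independently from $q$, put $x_1=s-x_2-\dots-x_n$, and let $T$ be the number of maximal coordinates. By symmetry,

$$W=\frac{nf(x_1)}{T}\prod_{i=2}^n\frac{f(x_i)}{q(x_i)}\;I\big(x\in B,\ x_1=\max_i x_i\big) \tag{2}$$

satisfies (1) for the restriction of $\mu_s$ to $B$.

## 4 LOCAL ESTIMATES FOR SUMS OF TRUNCATED INCREMENTS

Our assumptions are as follows.

**i)** There are a concave, nondecreasing, continuously differentiable function $h$ on $[0,\infty)$, a constant $K$ and an integer $a\ge1$ such that
$$f\le Ke^{-h}\ \text{ on }[0,\infty),\qquad f\ge K^{-1}e^{-h}\ \text{ on }[a,\infty).$$

**ii)** $EX=0$, $EX^2<\infty$ and $\int_0^\infty x^2p(x)\,dx<\infty$, where $p(x)=e^{xh'(x)-h(x)}$.

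The algorithm is given $f,h,K,a$. The letters $c,C$ denote positive constants that depend only on these data and may change from line to line. By concavity $p$ is nonincreasing, so the integral and lattice versions of ii) are equivalent.

Suppose that $f$ is bounded on $[0,\infty)$ and regularly varying with index $-1-\alpha$. The smooth variation theorem (Bingham, Goldie and Teugels 1987, Theorem 1.8.2) gives a smooth $h$ with $f\sim e^{-h}$, $xh'(x)\to1+\alpha$ and $x^2h''(x)\to-1-\alpha$. Replacing $h$ on $[0,a]$ by its tangent at a large $a$ yields i). Since $xh'(x)$ is bounded, ii) reduces to zero mean and finite variance. By Karamata's theorem, this covers the densities of Blanchet and Liu (2006).

For centered lognormal and Weibull laws, take $h=-\log f$ beyond a large $a$ and extend it in the same way. In the lognormal case $p$ decays faster than any power. For Weibull shape $\gamma\in(0,1)$, we have $p(x)=\exp(-(1-\gamma+o(1))h(x))$. So ii) holds in both cases.

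Let $u=\frac12I_{[a,a+2)}$. Our first estimate handles paths without a large increment.

**Proposition 1** *Let $g$ be a probability density with $g\ge\epsilon u$, where $0<\epsilon\le1/2$, and with $g\le G$ on $[0,\infty)$. Let $H$ be binomial with parameters $n,\epsilon$.*

*(a) For $s\ge0$, the measure $\mu_s^g$ has a sampler of cost $O(n)$ with bound*
$$\kappa=\sum_{k=1}^nP(H=k)k^{-1/2}+nG(1-\epsilon)^{n-1}=O(n^{-1/2}).$$

*(b) Suppose that $g$ has mean $m$ and variance at most $\sigma^2$. For each $R$ there are $n_1$ and $c_1>0$, depending only on $\epsilon,\sigma,R$, such that $g^{*n}(z)\ge c_1n^{-1/2}$ whenever $n\ge n_1$ and $|z-nm|\le R\sqrt n$.*

**Proof.** Write $g=\epsilon u+(1-\epsilon)r$, and expand the product defining $\mu_s^g$ according to the number $k$ of factors $u$. For symmetric test functions these factors may be placed first, and the $k$-th term has coefficient $P(H=k)$.

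A variable with density $u$ has the form $a+\xi+U$, where $\xi$ is a fair bit and $U$ is independent and uniform on $[0,1)$. In the lattice case $U$ is the lattice point of $[0,1)$. For $k\ge1$, the variable $\xi_1+\dots+\xi_k+U_1$ has density
$$\gamma_k(d)=2^{-k}\binom{k}{\lfloor d\rfloor}\le k^{-1/2}.$$
Draw $U_2,\dots,U_k$, draw $x_{k+1},\dots,x_n$ from $r$, and put
$$d=s-ka-\sum_{i=2}^kU_i-\sum_{i>k}x_i .$$
Assign the weight $P(H=k)\gamma_k(d)$. If it is positive, set $U_1=d-\lfloor d\rfloor$, choose the bits uniformly among those with sum $\lfloor d\rfloor$, and set $x_i=a+\xi_i+U_i$ for $i\le k$. This is a sampler for the $k$-th term.

For $k=0$, use (2) with $B=\mathbb R^n$ and with $r$ in place of both $f$ and $q$, and multiply by $(1-\epsilon)^n$. A maximal coordinate is at least $s/n\ge0$, so the weight is at most $nG(1-\epsilon)^{n-1}$. Adding the samplers gives the bound $\kappa$. Its first sum is at most $(2E[1/(H+1)])^{1/2}\le(2/(\epsilon n))^{1/2}$, which proves (a).

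For (b), generate $n$ variables from the mixture $g$. Let $S$ be their sum and $H$ the number drawn from $u$. The same expansion gives
$$g^{*n}(z)\ge E[\gamma_H(d);H\ge1],\qquad d=z-S+\xi_1+\dots+\xi_H+U_1 .$$
By Chebyshev's inequality, for large $n$ the events
$$H\ge\epsilon n/2,\qquad |S-nm|\le3\sigma\sqrt n,\qquad \Big|\sum_{i\le H}\xi_i-H/2\Big|\le2\sqrt n$$
occur together with probability at least $1/2$. On their intersection $|d-H/2|\le(R+3\sigma+3)\sqrt n$. Stirling's formula then bounds $\sqrt n\,\gamma_H(d)$ below by a positive constant. ■

We now choose the tilts. Put
$$t=\sqrt n,\qquad J=\lfloor h(t)-3\log t\rfloor,\qquad \theta_j=j/t\quad(0\le j\le J).$$
Since $p$ is nonincreasing, ii) implies $t^3p(t)\to0$. Equivalently, $h(t)-3\log t-th'(t)\to\infty$. Also $h(t)\le h(0)+th'(0)$. Hence, for large $n$,

$$t\ge a+2,\qquad 1\le J\le Ct,\qquad \theta_J\ge h'(t),\qquad e^{-1}t^{-3}\le e^{\theta_Jt-h(t)}\le t^{-3}. \tag{3}$$

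Define
$$M(\theta)=E[e^{\theta X};X\le t],\qquad \Lambda=\log M,\qquad g_\theta(x)=\frac{e^{\theta x}f(x)I(x\le t)}{M(\theta)},$$
and
$$M_j=M(\theta_j),\qquad z_j=n\Lambda'(\theta_j),\qquad \rho=E[e^{Xh'(X)};X>t],\qquad N_j=M_j+\rho .$$
Let $\tilde f_m$ be the $m$-fold convolution of $f(x)I(x\le t)$.

**Proposition 2** *Assume i) and ii). There are constants $\epsilon,G$ and $D\ge1$ such that the following hold for large $n$.*

*(a) Each $g_\theta$ with $0\le\theta\le\theta_J$ satisfies the hypotheses of Proposition 1.*

*(b) We have $z_0\le0$, $\ ct\le z_{j+1}-z_j\le Dt$ and $N_j^{n-1}\le CM_j^n$.*

*(c) For $m\in\{n-1,n\}$ and $z$ in the window $\Delta_j=[z_j-(D+2)t,\ z_j+(D+2)t]$,*
$$\tilde f_m(z)\ge c\,t^{-1}M_j^ne^{-\theta_jz}. \tag{4}$$

**Proof.** Let $0\le\theta\le\theta_J$ and $0\le x\le t$. If $\theta\le h'(x)$, then $e^{\theta x-h(x)}\le p(x)$. Otherwise $y\mapsto\theta y-h(y)$ increases on $[x,t]$, and (3) gives $e^{\theta x-h(x)}\le t^{-3}$. Thus

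$$e^{\theta x}f(x)\le K\big(p(x)+t^{-3}\big),\qquad 0\le x\le t. \tag{5}$$

For $x<0$ we have $e^{\theta x}f(x)\le f(x)$, and on $[a,a+2)$ we have $e^{\theta x}f(x)\ge K^{-1}e^{-h(a+2)}$. Consequently
$$\underline M:=2K^{-1}e^{-h(a+2)}\le M(\theta)\le\overline M:=1+K+K\int_{[0,\infty)} p(x)\,dx .$$
So (a) holds with $\epsilon=\underline M/(2\overline M)$ and $G=K(p(0)+1)/\underline M$.

By (5) and ii), the second moments of the $g_\theta$ are uniformly bounded. Since $g_\theta\ge\epsilon u$, their variances are at least $\epsilon/4$. Hence $|\Lambda'|\le C$ and $c\le\Lambda''\le C$, which gives the bounds on $z_{j+1}-z_j$. Truncation from above lowers the mean, so $z_0\le0$. Next, $n\rho\le K\int_t^\infty x^2p(x)\,dx\le C$, and therefore $N_j^{n-1}\le M_j^{n-1}e^{n\rho/M_j}\le CM_j^n$. This proves (b).

Finally, $\tilde f_m(z)=M_j^me^{-\theta_jz}g_{\theta_j}^{*m}(z)$, and $|z-m\Lambda'(\theta_j)|\le C\sqrt m$ on $\Delta_j$. Proposition 1(b) gives (c). ■

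## 5 THE ALGORITHM AND ITS EFFICIENCY

Divide the line into the cells
$$I_0=(-\infty,z_1),\qquad I_j=[z_j,z_{j+1})\quad(0<j<J),\qquad I_J=[z_J,\infty).$$
With $z(x)=\sum_ix_iI(x_i\le t)$, partition $\mathbb R^n$ into the symmetric sets
$$B_*=\{\max_ix_i\le t\},\qquad B_j=\{\max_ix_i>t,\ z(x)\in I_j\}\quad(0\le j\le J).$$
Fix $s\ge0$. We give a sampler for the restriction of $\mu_s$ to each set.

*The sampler for $B_*$.* Take the $j$ with $s\in I_j$. On $B_*$ we have $\mu_s=M_j^ne^{-\theta_js}\mu_s^{g}$ with $g=g_{\theta_j}$. Proposition 1(a) therefore provides a sampler with bound
$$V_*(s)=\kappa M_j^ne^{-\theta_js}.$$

*The sampler for $B_j$.* Use (2) with
$$q_j(x)=N_j^{-1}f(x)\big[e^{\theta_jx}I(x\le t)+e^{xh'(x)}I(x>t)\big].$$
Suppose that $W>0$, and write $z=z(x)$. Let $\sum'$ run over the indices $i\ge2$ with $x_i>t$. Then $s-z=x_1+\sum'x_i>t$. Since $h$ is concave and $x_1$ is maximal,
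$$h(s-z)\le h(x_1)+h'(x_1)\sum\nolimits'x_i\le h(x_1)+\sum\nolimits'x_ih'(x_i).$$
It follows that

$$W\le nf(x_1)N_j^{n-1}e^{-\theta_jz-\sum'x_ih'(x_i)}\le nKN_j^{n-1}e^{-\theta_jz-h(s-z)}. \tag{6}$$

The last exponent is convex in $z$. It is nondecreasing for $j=0$. By (3), it is nonincreasing on $z\le s-t$ for $j=J$. So its supremum over $I_j\cap(-\infty,s-t)$ is its value at a point of the set $E_j$, where
$$E_0=\{z_1\wedge(s-t)\},\qquad E_j=\{z_j,\ z_{j+1}\wedge(s-t)\}\quad(0<j<J),\qquad E_J=\{z_J\}.$$
If $j\ge1$ and $z_j\ge s-t$, then $\mu_s(B_j)=0$ and we put $E_j=\emptyset$ instead. The sampler has bound

$$V_j(s)=nKN_j^{n-1}\sum_{w\in E_j}e^{-\theta_jw-h(s-w)}. \tag{7}$$

Let $V(s)=V_*(s)+\sum_jV_j(s)$. As a function of $s$, this is a sum of $O(J)$ terms. Each term is a constant multiple of an exponential or of a translate of $e^{-h}$, restricted to an interval.

**Algorithm 1**

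Given $n$ and a target $\nu$ on $[0,\infty)$, compute the numbers $M_j,z_j,\rho,\kappa$ and $\overline V=\int V\,d\nu$.

**STEP 1.** Draw $s$ from $V(s)\nu(ds)/\overline V$.

**STEP 2.** Select $i\in\{*,0,\dots,J\}$ with probability $V_i(s)/V(s)$.

**STEP 3.** Run the sampler for $B_i$ to obtain $(x,W)$.

**STEP 4.** RETURN $L=W\overline V/V_i(s)$ and a uniform random permutation of $x$.

By (5), all draws from $q_j$ and from the residual density $r$ can be made by rejection in a bounded expected number of trials. The proposal is a mixture of $f$, the normalized function $p$ and the uniform law on $[0,t]$.

The efficiency analysis rests on the following estimate, which we prove after the main theorem.

**Lemma 1** *Under i) and ii), $V(s)\le Cf_n(s)$ for all large $n$ and all $s\ge0$.*

**Theorem 1** *Assume i) and ii). There are $n_0$ and $C$, depending only on $f,h,K,a$, such that for every $n\ge n_0$ and every target on $[0,\infty)$ the output of Algorithm 1 satisfies*
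$$EL=\pi,\qquad 0\le L\le\overline V\le C\pi,\qquad EL^2\le C\pi^2 .$$
*Here $\pi$ is $P(S_n\in A)$ or $f_n(s)$. In the cost model of Section 2, the expected cost including set-up is at most $Cn$.*

*If the algorithm is repeated until its output is accepted, with acceptance probability $L/\overline V$, the result has exactly the law of $(X_1,\dots,X_n)$ given $S_n\in A$, respectively $S_n=s$. The expected total cost is again at most $Cn$.*

**Proof.** For symmetric $\phi\ge0$, summing over the labels with $V_i(s)>0$ gives
$$E[L\phi(x)]=\int\frac{V(s)\nu(ds)}{\overline V}\sum_i\frac{V_i(s)}{V(s)}\,\frac{\overline V}{V_i(s)}\int_{B_i}\phi\,d\mu_s=\iint\phi\,d\mu_s\,\nu(ds).$$
Thus the algorithm is a sampler for $\int\mu_s\,\nu(ds)$ with bound $\overline V$. Lemma 1 gives $\overline V\le C\pi$. The moment bound and exactness now follow from Section 2.

The set-up needs $O(J)=O(\sqrt n)$ integrals and $O(n)$ arithmetic operations. Steps 1 and 2 cost $O(J)$, and Steps 3 and 4 cost $O(n)$. Exact sampling takes at most $C$ expected trials. ■

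**Proof of Lemma 1.** Keeping only the paths with at most one increment above $t$ gives

$$f_n(s)\ge\tilde f_n(s)+\int_{z<s-t}\omega(z)\,dz,\qquad \omega(z)=n\tilde f_{n-1}(z)f(s-z). \tag{8}$$

Define the log-convex function $\psi_j(z)=nM_j^ne^{-\theta_jz-h(s-z)}$ for $z\le s$. Proposition 2(b) gives $V_j(s)\le C\sum_{w\in E_j}\psi_j(w)$. By (4) and i),

$$\omega(z)\ge ct^{-1}\psi_j(z)\qquad\text{for }z\in\Delta_j,\ z<s-t. \tag{9}$$

We claim that every $w\in E_j$ satisfies

$$\psi_j(w)\le C\int_{z\in\Delta_j,\ z<s-t}\omega(z)\,dz+C\tilde f_n(s)I(s\in\Delta_j). \tag{10}$$

First note that $w\le s-t$ and $|w-z_j|\le Dt$. For $j=0$, this uses $s\ge0\ge z_0$. Note also that a half-open interval of length $t$ has $dz$-measure at least $t/2$. There are three cases.

If $\psi_j'(w)\le0$, convexity gives $\psi_j\ge\psi_j(w)$ on $[w-t,w)$. Integrating (9) over this interval proves (10).

If $\psi_j'(w)>0$ and $w+t\le s-t$, the same argument applies on $[w,w+t)$.

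If $\psi_j'(w)>0$ and $w+t>s-t$, then $w+t\le s<w+2t$, so $s\in\Delta_j$. Since $\psi_j$ increases to the right of $w$, (3) and (4) give
$$\psi_j(w)\le\psi_j(s-t)=nM_j^ne^{-\theta_js}e^{\theta_jt-h(t)}\le t^{-1}M_j^ne^{-\theta_js}\le C\tilde f_n(s).$$
This proves (10).

The points $z_j$ are at least $ct$ apart, so each real number lies in a bounded number of the windows $\Delta_j$. Summing (10) and applying (8) yields

$$\sum_{j=0}^J\sum_{w\in E_j}\psi_j(w)\le Cf_n(s). \tag{11}$$

It remains to bound $V_*(s)\le Ct^{-1}M_j^ne^{-\theta_js}$, where $s\in I_j$. If $j<J$ or $s\le z_J+t$, then $s\in\Delta_j$, and (4) gives $V_*(s)\le C\tilde f_n(s)$.

Otherwise $j=J$, $y=s-z_J>t$ and $z_J\in E_J$. By (3), $\theta_Jy-h(y)\ge\theta_Jt-h(t)$. Therefore
$$\psi_J(z_J)=nM_J^ne^{-\theta_Js}e^{\theta_Jy-h(y)}\ge e^{-1}t^{-1}M_J^ne^{-\theta_Js}\ge cV_*(s),$$
and (11) completes the proof. ■

## 6 VANISHING RELATIVE ERROR AND INFINITE VARIANCE

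When only the estimate is wanted, most increments need not be generated individually. We use the mixture method for sums, together with two results from Devroye (1986, Chapters X and XIV): binomial variates, and sums of any number of iid uniforms, can be generated in uniformly bounded expected time.

In the non-lattice case we need one more condition. It can be met whenever $f$ is almost everywhere continuous, by taking infima over dyadic intervals.

**iii)** For each $\eta>0$ we are given a step function $0\le f_*\le f$, with finitely many dyadic steps, such that $\int f_*\ge1-\eta$.

**Theorem 2** *Assume i) and ii), and also iii) in the non-lattice case. There is a constant $C$ with the following property. For every $\delta>0$ there is $n_\delta$ such that, for $n\ge n_\delta$ and every target on $[0,\infty)$, an unbiased estimator of $\pi$ with coefficient of variation at most $\delta$ can be computed at expected cost at most $Cn$.*

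**Proof.** Fix $\eta\in(0,1)$. Step 3 draws increments from the densities $q_j$ and $r_j=(g_{\theta_j}-\epsilon u)/(1-\epsilon)$. By (5) and $\rho\le C/n$, there is an integer $\lambda$ such that, for large $n$, all of them put mass at most $\eta/2$ outside $[-\lambda,\lambda]$. Take $n$ so large that $t>\lambda$.

On $[-\lambda,\lambda]$, modify the formulas for these densities as follows. Replace $f$ by a step function $f_*$ from iii), replace $e^{\theta_jx}$ by its value at the left end of each cell of a fine dyadic grid, and take the positive part. Recall that $\theta_j\le C$ and $N_j\ge M_j\ge c$. So $f_*$ and the grid can be chosen, depending only on $\eta$, so that each resulting step minorant has mass at least $1-\eta$. In the lattice case, simply restrict the densities to $[-\lambda,\lambda]$.

Regard each density as a mixture of its steps, the remainder above each step, and the two outer tails. The numbers of draws from these components are multinomial, and generating them takes a number of binomial variates depending only on $\eta$.

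The value $L$ depends on the draws from the steps only through their sum, and likewise on $U_2,\dots,U_k$ only through their sum. The one exception is the branch $k=0$ of Proposition 1. That branch has exponentially small probability, because $\kappa\ge cn^{-1/2}$, and we run it in full. Given the counts, each of the two sums is a constant plus, in the non-lattice case, a sum of iid uniforms. On average at most $\eta n$ other draws remain.

Tabulate the factorials and the distribution of $k$ once, at cost $O(n)$. A copy of $L$ then has expected cost at most $C\eta n+O(\sqrt n)$, where only the second term has a constant depending on $\eta$. For large $n$, the average of $\lceil1/\eta\rceil$ independent copies therefore costs at most $Cn$. By Theorem 1, its squared coefficient of variation is at most $C\eta$. Choose $\eta$ so that this is at most $\delta^2$. ■

For infinite variance we replace ii) by the following condition.

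**iv)** The density $f$ has a known finite upper bound, and there is a known $\beta$ such that, for all $x\ge a$,
$$xh'(x)\le\beta,\qquad E\min(X^2,x^2)\le\beta x^3e^{-h(x)}.$$

By Karamata's theorem, i) and iv) hold if $f$ is bounded and regularly varying with index $-1-\alpha$, where $0<\alpha<2$, and $P(X<-x)=O(P(X>x))$.

Now let $t\ge a$ solve $nte^{-h(t)}=1$, and put $m_n=nE[X;|X|\le t]$. Since $e^{-h}$ is monotone and integrable, $xe^{-h(x)}\to0$. So $t$ exists for large $n$ and tends to infinity. In the regularly varying case with $\alpha>1$ and $EX=0$, we have $m_n=O(t)$ and $t=n^{1/\alpha+o(1)}$.

**Theorem 3** *Under i) and iv), the conclusions of Theorem 1 hold for all targets on $[m_n,\infty)$, with Algorithm 1 modified as in the proof. The constants may also depend on the bounds in iv).*

**Proof.** Write $\overline F(x)=P(X>x)$. For $x\ge a$ and $\lambda\ge1$, iv) gives $h(\lambda x)\le h(x)+\beta\log\lambda$. Hence

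$$cxe^{-h(x)}\le P(x<X\le2x)\le\overline F(x)\le\beta xe^{-h(x)},\qquad nE\min(X^2,t^2)\le\beta t^2. \tag{12}$$

In particular $nP(|X|>t)\le\beta$ and $m_n/n=o(t)$. Fix $s\ge m_n$ and put $y=\max(s-m_n,t)$. We construct samplers with total bound $V(s)\le Cne^{-h(y)}$, and then show that $f_n(s)\ge cne^{-h(y)}$.

*Paths with an increment above $t$.* Let $\theta=\beta/t$. Then
$$P(|X|\le t)+\theta m_n/n\le M(\theta)\le1+\theta m_n/n+e^\beta\theta^2E[X^2;|X|\le t].$$
So $M(\theta)\to1$ and $M(\theta)^n\le Ce^{\theta m_n}$. Also $\rho\le e^\beta\beta/n$.

Use the samplers for $B_0,B_1$ with $J=1$, $\theta_0=0$, $\theta_1=\theta$ and $z_1=m_n$. The bounds (6) and (7) remain valid, because they use only i) and $\theta_J\ge h'(t)$. They give $V_0(s)+V_1(s)\le Cne^{-h(y)}$.

*Paths with no increment above $t$.* Put $t_i=2^{-i}t$, and let $l$ be the last index with $t_l\ge a$. By (12), there is $\tau>1$ with $\overline F(x)\ge\tau\overline F(2x)$ for $x\ge a$. Hence $n\overline F(t_i)\ge c\tau^i$ for $i\le l$, and so $l=O(\log n)$.

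Partition $B_*$ according to whether the maximum lies in $(t_{i+1},t_i]$ for some $i<l$, or is at most $t_l$. On part $i$ use (2) with $q$ proportional to $e^{\theta x}f(x)I(x\le t_i)$, and call the normalizing constant $Q_i$. The weight is at most
$$ne^\beta\bar f_i\,Q_i^{n-1}e^{-\theta s},$$
where $\bar f_i=Ke^{-h(t_{i+1})}$ for $i<l$ and $\bar f_l$ is the upper bound on $f$. For every $i\le l$ we have $\bar f_i\le C2^{\beta i}e^{-h(t)}$; for $i=l$ this uses $t_l<2a$.

Next, $Q_i\le M(\theta)-\overline F(t_i)+\overline F(t)$, which gives $Q_i^{n-1}\le Ce^{\theta m_n}\exp(-c\tau^i)$. Let $V_*(s)$ be the sum of the displayed bounds. Then
$$V_*(s)\le Cne^{-h(t)-\theta(s-m_n)}\sum_{i\ge0}2^{\beta i}e^{-c\tau^i}\le Cne^{-h(y)},$$
because $h(y)\le h(t)+\theta(y-t)\le h(t)+\theta(s-m_n)$.

*The lower bound.* The event that $|X_i|\le t$ for $2\le i\le n$ has probability at least $c$. Condition on it, and let $Y=X_2+\dots+X_n$. Then $EY=m_n+O(|m_n|/n)=m_n+o(t)$.

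By (12), the variance of $Y$ is at most $Ct^2$. It is at least $ct^2$, because an increment lies in $(t/2,t]$ with probability at least $c/n$ and in $[-t/4,t/4]$ with probability tending to one. Since the summands are bounded by $t$, the fourth central moment of $Y$ is at most $Ct^4$.

Hölder's inequality now gives $E(EY-Y)^+=\frac12E|Y-EY|\ge ct$. By the Paley–Zygmund inequality, $P(Y\le m_n-\delta t)\ge c$ for some fixed $\delta\in(0,1)$. Also $nP(X\ge\delta t)\le C$ by (12). Chebyshev's and Markov's inequalities therefore give a constant $R$ such that, with probability at least $c$,
$$m_n-Rt\le Y\le m_n-\delta t\qquad\text{and}\qquad\#\{i\ge2:X_i\ge\delta t\}\le R .$$
On this event $\delta t\le s-Y\le(R+1)y$, so $f(s-Y)\ge ce^{-h(y)}$. Removing the conditioning and using the symmetry of $\mu_s$,
$$f_n(s)\ge nE\left[\frac{f(s-Y)\,I(s-Y\ge\delta t)}{1+\#\{i\ge2:X_i\ge\delta t\}}\right]\ge cne^{-h(y)}.$$

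Thus $V(s)\le Cf_n(s)$ on $[m_n,\infty)$. The function $V$ has the same explicit form as before, and the proof of Theorem 1 applies. ■
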